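# A Short Proof for the Vertex-Swap Operator of the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex-swap operator for the prize-collecting Steiner tree problem (PCSTP) starts from a minimum spanning tree (MST) of an induced subgraph, deletes one vertex and adds another. Ming, Chen, Chen and Fu proved that the result is an MST whenever it is feasible. Their proof uses five lemmas, two of them imported from the literature on updating MSTs. This paper gives a self-contained proof in which one elementary edge exchange is applied twice. It covers arbitrary edge costs and every way of breaking ties. We also recover their $O(nm\log n)$ bound for evaluating all swaps, using only arrays and lists. Here $n$ and $m$ count the vertices and edges, and an additive $O(n^2)$ term is needed if isolated vertices are allowed.

**Keywords:** Prize-collecting Steiner tree, vertex-swap operator, minimum spanning tree, red rule, local search.

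## 1 Introduction

The prize-collecting Steiner tree problem (PCSTP) models the design of a network in which customers may be left unserved at a price. It is NP-hard, and local search is a common way to attack it.

An instance is a simple undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges, edge costs $c_e\ge 0$ and vertex prizes $p_v\ge 0$. One seeks a tree $T=(V_T,E_T)$ in $G$ that minimizes

$$f(T)=c(T)+\sum_{v\notin V_T}p_v,\qquad\text{where } c(T)=\sum_{e\in E_T}c_e. \tag{1}$$

For a fixed vertex set $S$, the best tree is a minimum spanning tree (MST) of the induced subgraph $G[S]$. Local search therefore changes $S$ and repairs the MST. Spira and Pan [2] studied the repair after adding a vertex, and Das and Loui [3] studied it after deleting one. Uchoa and Werneck [4] gave fast versions of both moves for Steiner trees. Fu and Hao [5] introduced a move that swaps two vertices, and Ming, Chen, Chen and Fu [1] extended it from uniform to general edge costs.

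The main theorem of [1] says that the swap yields an MST unless it is infeasible. Its proof quotes [3] for the deletion and [4] for the addition to each remaining sub-tree. It then glues the sub-trees together by three further lemmas and an induction. The accompanying $O(nm\log n)$ bound for evaluating all swaps uses the heaps of [4] and the ST-trees of Sleator and Tarjan [6].

Our proof rests on one observation: *in both phases of the swap, every discarded edge is a heaviest edge of a cycle.* The whole operator is thus a run of the classical red rule [7]. The observation and the rule follow from the same exchange lemma, so the proof needs no outside result, no analysis of the intermediate forest and no gluing. It also avoids two steps that a textbook argument would take: showing by the cut rule that the surviving tree edges extend to an optimum, and invoking the optimality of Kruskal's algorithm on a contracted graph. For the time bound, we let all candidate vertices share one scan of the sorted edges, which removes the need for heaps and ST-trees.

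The ingredients are classical. Lemmas 1 and 2 below are the usual exchange property and the red rule [7], which we prove for completeness. The scan combines Kruskal's algorithm [8] with the device of merging the smaller set into the larger [9]. The closest argument we know is that of Anderson, Blelloch and Tangwongsan [10], who justify batch edge insertions by expanding cycles of a compressed graph and applying the red rule. Simpler substitutes for ST-trees under edge insertions appear in [11, 12], but we do not need them.

## 2 Method and complexity

A *spanning forest* of a graph consists of one spanning tree for each component. It is a *minimum spanning forest* (MSF) if its cost is least. An edge is *heaviest* on a cycle if no edge of the cycle costs more.

As in [1], the input $T$ is an MST of $G[V_T]$. We write $v\in V_T$ for the deleted vertex, $w\notin V_T$ for the added vertex, and $U=V_T\setminus\{v\}$. Algorithm 1 is the procedure of [1]. In both of its phases, ties may be broken in any way.

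**Algorithm 1** Evaluating all swaps with the operator of [1].

```
for each v in V_T do
    F ← result of the deletion phase for T and v
    for each w not in V_T do
        T* ← result of the addition phase for F and w
        Δ(v,w) ← f(T*) − f(T) if T* is a tree, and Null otherwise
        undo the addition phase
```

**Vertex deletion phase:** Contract each tree of $T-v$ in $G[U]$ to a super-vertex. Among the edges outside $T$, discard the loops and all but one cheapest edge of each parallel class. Then run Kruskal's algorithm: scan the remaining edges by non-decreasing cost, discard an edge if it closes a cycle with those already accepted, and accept it otherwise. The forest $F$ consists of $T-v$ and the accepted edges.

**Vertex addition phase:** Add $w$ to $F$ and insert the edges between $w$ and $U$ one at a time, in any order. Whenever a cycle appears, discard a heaviest edge of it. Call the final forest $T^*$. (Apart from $w$, each such cycle lies within one tree of $F$. Treating those trees one by one, as in [1], is therefore one of the permitted orders.)

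**Complexity:** A deletion phase computed from scratch takes $O(n+m\log n)$ time. ST-trees [6] support edge insertion and removal, connectivity tests and heaviest-edge queries on paths in $O(\log n)$ amortized time each. For a fixed $v$, loading $F$ and then performing and undoing all addition phases takes $O(1)$ such operations per edge of $G$. We keep track of the cost and the number of edges of the forest, which gives each $\Delta(v,w)$ in constant time. The total is $O(n^2+nm\log n)$.

**Evaluation without ST-trees:** Algorithm 2 computes the same values directly. For a fixed $v$, it partitions $U$ into *blocks*, the components formed by the edges of $G[U]$ scanned so far. The block containing $x$ is $B(x)$. The set $N(B)$ holds the vertices outside $V_T$ that are joined to block $B$ by a scanned edge.

**Algorithm 2** Evaluating all swaps with one scan per deleted vertex.

```
sort E by non-decreasing cost
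for each v in V_T do
    make each x in U a block of its own, with N(B(x)) ← ∅
    s ← 0, and d(w) ← 0 for all w not in V_T
    for each edge e in sorted order do
        if e = xw with x in U, w not in V_T, and w not in N(B(x)) then
            d(w) ← d(w) + c_e
            add w to N(B(x))
        else if e = xy with x, y in U and B(x) ≠ B(y) then
            s ← s + c_e
            d(w) ← d(w) − c_e for each w in N(B(x)) ∩ N(B(y))
            merge the two blocks and unite their sets N
    for each w not in V_T do
        Δ(v,w) ← s + d(w) − c(T) + p_v − p_w if w is in N(B) for all blocks B,
                 and Null otherwise
```

**Complexity:** Name each block after one of its vertices, label each vertex with its block, and list the vertices of each block. Store $N(B)$ both as a list and as a row of an $n\times n$ Boolean table, which is initialized once.

To merge two blocks, take the one with fewer vertices, say $B$, and relabel its vertices. Then traverse $N(B)$. For each entry $w$, decrease $d(w)$ if the other set contains $w$, and otherwise add $w$ to that set. Clear the row of $B$ along the way. The time is proportional to the sum of the degrees in $G$ of the vertices of $B$. A vertex lies in the smaller block at most $\log_2 n$ times, since its block at least doubles each time. All merges for one $v$ therefore take $O(m\log n)$ time.

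A last pass over the surviving lists counts, for each $w$, the sets $N(B)$ containing it, and clears the table. This pass and all other work for $v$ take $O(n+m)$ time.

**Summary:** Both algorithms run in $O(n^2+nm\log n)$ time. If $G$ has no isolated vertex, then $n\le 2m$ and this is the $O(nm\log n)$ bound of [1].

For example, let $T$ be the path $1,2,3,4$ with edge costs $1,1,2$. Let the other edges be $13,14,15,45$, with costs $3,4,1,2$, and swap $v=2$ with $w=5$. The deletion phase accepts $13$ and discards $14$, which is heaviest on the cycle $1,3,4$. The addition phase inserts $15$ and $45$ and discards $13$, which is heaviest on the cycle $1,3,4,5$. The tree $\{15,45,34\}$ of cost $5$ remains. Algorithm 2 finds the same cost as $s+d(5)=5+0$.

## 3 Proof of correctness

**Lemma 1.** Let $M$ be an MSF of a graph $H$, and let $C$ be a cycle of $H$. For every edge $g$ of $C$ that lies in $M$, there is an edge $h$ of $C$ outside $M$ such that $M-g+h$ is a spanning forest of $H$ and $c_h\ge c_g$.

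**Proof:** Removing $g$ splits a tree of $M$ into two parts. The path $C-g$ leads from one part to the other within the same component of $H$, so one of its edges $h$ joins the two parts. Then $h\notin M$ and $M-g+h$ is a spanning forest. Since $M$ is minimum, $c_h\ge c_g$. ■

**Lemma 2 (red rule).** Discard edges from a graph $H$ one at a time, each being heaviest on some cycle of the graph that remains at that moment. If the process ends with a forest, this forest is an MSF of $H$.

**Proof:** We keep an MSF $M$ of $H$ inside the remaining graph, starting with any MSF. When an edge $g\in M$ is discarded as heaviest on a cycle $C$, replace it by the edge $h$ of $C$ given by Lemma 1. As $c_h\le c_g$, the new $M$ is still minimum. The final forest thus contains $M$. It equals $M$, because any further edge of $H$ would close a cycle. ■

**Theorem 1.** Let $T$ be an MST of $G[V_T]$, let $v\in V_T$ and $w\notin V_T$, and put $H=G[(V_T\setminus\{v\})\cup\{w\}]$. For every insertion order and every way of breaking ties, the forest $T^*$ of Algorithm 1 is an MSF of $H$. Hence $T^*$ is an MST of $H$ if $H$ is connected, and otherwise the swap is infeasible and is reported as Null.

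**Proof:** The forest $T^*$ consists of exactly those edges of $H$ that neither phase discards. By Lemma 2, it suffices to show that each discarded edge $e$ is heaviest on a cycle of edges not discarded before it. In the addition phase, this holds by definition.

In the deletion phase, $e$ is heaviest on such a cycle of the contracted graph: a loop, a parallel pair, or the cycle that $e$ closes in Kruskal's scan. Expand each super-vertex on this cycle into a path of $T-v$, whose edges this phase never discards. We obtain a cycle $C$ of $G[U]$ through $e$ whose edges outside $T$ cost at most $c_e$. By Lemma 1, applied to the MST $T$ of $G[V_T]$, each edge of $C$ in $T$ costs no more than some edge of $C$ outside $T$. So $e$ is heaviest on $C$. ■

This completes the proof of the main theorem of [1]. The next statement is needed only to remove ST-trees from the time bound.

**Theorem 2.** If $T$ is an MST of $G[V_T]$, then Algorithm 2 returns the same values $\Delta(v,w)$ as Algorithm 1. It takes $O(n^2+nm\log n)$ time and uses only arrays and lists.

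**Proof:** The time was bounded in Section 2. Fix $v$ and $w$, and run Kruskal's algorithm on $H=G[U\cup\{w\}]$ in the edge order of Algorithm 2. It accepts an edge exactly when the earlier edges of $H$ do not connect its ends. Each rejected edge is heaviest on the cycle it closes, so the result is an MSF by Lemma 2.

At any moment, one component of the scanned part of $H$ consists of $w$ and all blocks $B$ with $w\in N(B)$. Every other block is a component by itself. Hence, for $x,y\in U$:

1. An edge $xw$ is accepted exactly when $w\notin N(B(x))$.
2. An edge $xy$ is accepted exactly when $B(x)\ne B(y)$ and $w\notin N(B(x))\cap N(B(y))$.

In these two cases Algorithm 2 increases $s+d(w)$ by the cost of the edge, and in all other cases it leaves the sum unchanged. So $s+d(w)$ ends as the cost of an MSF of $H$. Moreover, $H$ is connected exactly when $w$ finally lies in every $N(B)$. Theorem 1 and equation (1) now give the claim. ■

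## 4 Conclusion

The vertex-swap operator of [1] is correct because it only discards heaviest edges of cycles. One exchange lemma shows both that the deletion phase obeys this rule and that the rule produces an MSF. Sharing Kruskal's scan among the candidate vertices then evaluates all swaps with arrays and lists, within the original $O(nm\log n)$ bound on graphs without isolated vertices.
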